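\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]

\begin{document}

\title{Quadratic choreographies: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ryckelynck and Smoch gave criteria for periodic and choreographic motion of $n$ particles with a quadratic lagrangian, in the classical and in the discrete calculus of variations. We prove their theorem by one short argument valid in both settings. Subtracting the center of mass makes the equation of each particle homogeneous. After that, two exponentials suffice to test periodicity, and one gives a choreography. We also give a short proof of their convergence theorem for the discrete eigenvalue problem. Both results are obtained under weaker assumptions.
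\end{abstract}

\maketitle

\section{Introduction}

In the discrete calculus of variations of Cresson \cite{Cre} and of Ryckelynck and Smoch \cite{RS1,RS2}, the roles of $d/dt$ and $-d/dt$ are played by the scale derivatives
\begin{equation}
\Box_{\pm\varepsilon}\mathbf{x}(t)=\frac1\varepsilon\sum_{k=-N}^{N}\gamma_k\,\mathbf{x}(t\pm k\varepsilon),\qquad \varepsilon>0,\quad\gamma_k\in\mathbb{C}.
\label{box}
\end{equation}
A lagrangian thus has classical and discrete Euler-Lagrange equations, called C.E.L. and D.E.L. A function is \emph{pseudo-periodic} if it is a finite sum
\begin{equation}
\mathbf{u}(t)=\mathbf{u}_0+\sum_{\lambda\neq0}e^{\lambda t}\mathbf{u}_\lambda
\label{pp}
\end{equation}
with complex exponents and complex vector coefficients. Its \emph{phases} are the $\lambda\ne0$ for which $\mathbf{u}_\lambda\neq0$. They are well defined because distinct exponentials are linearly independent.

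For $n$ particles with quadratic interaction, Ryckelynck and Smoch \cite[Theorem 5.1]{RS} determine when the solutions are periodic, and give conditions for choreographies to exist. Their proof rests on solving C.E.L. and D.E.L. separately. In each case a forced equation is solved for every particle under a non-resonance assumption, and D.E.L. also calls for the theory of matrix recurrences on grids. Their other principal result \cite[Theorem 4.2]{RS}, the convergence of the discrete phases, is derived from a convergence theorem for scale derivatives and a theorem of Cucker and Corbalan \cite{CC} on roots of polynomials.

We prove both theorems without these steps. Apart from linear algebra, we use only the independence of exponentials, the dimension of the solution space of a linear differential system, and the mean value property of holomorphic functions. These tools are classical, and the contribution lies in the shorter route.

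The plan is as follows. Section 2 uncouples C.E.L. and D.E.L. by a single computation. Section 3 identifies the phases of their solutions. Section 4 proves the convergence theorem, and Section 5, which is independent of it, proves the theorem on periodicity and choreographies. Section 6 gives examples, one of which shows that complex values must be allowed in the discrete statement.

\section{Equations of motion for $n$ particles with quadratic interaction}

We work in the setting of \cite[Sections 3--5]{RS}. There are $n\geq2$ particles, with positions $\mathbf{X}=(\mathbf{x}_1,\ldots,\mathbf{x}_n)$, velocities $\mathbf{y}_j$ and lagrangian
\begin{align*}
\mathcal{L}={}&\sum_j\Big(\tfrac12\mathbf{y}_j^{\top}J_1\mathbf{y}_j+\tfrac12\mathbf{x}_j^{\top}J_2\mathbf{x}_j+\mathbf{x}_j^{\top}J_5\mathbf{y}_j+J_6^{\top}\mathbf{y}_j+J_7^{\top}\mathbf{x}_j\Big)\\
&+\sum_{j\neq k}\Big(\mathbf{y}_j^{\top}J_3\mathbf{y}_k+\mathbf{x}_j^{\top}J_4\mathbf{x}_k\Big).
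\end{align*}
The coefficients are constant: $J_1,\ldots,J_4\in\mathbb{R}^{d\times d}$ are symmetric, $J_5\in\mathbb{R}^{d\times d}$ is skew-symmetric, and $J_6,J_7\in\mathbb{R}^d$. Put $D_\pm=\pm d/dt$ for C.E.L. and $D_\pm=\Box_{\pm\varepsilon}$ for D.E.L. In both cases the equations of motion are
\begin{equation}
D_-\frac{\partial\mathcal{L}}{\partial\mathbf{y}_j}+\frac{\partial\mathcal{L}}{\partial\mathbf{x}_j}=0,\qquad \mathbf{y}_j=D_+\mathbf{x}_j,\qquad 1\le j\le n.
\label{EL}
\end{equation}
Solutions take values in $\mathbb{C}^d$ unless they are said to be real, and those of C.E.L. are of class $\mathcal{C}^2$.

In \cite{RS}, the sums (\ref{box}) are truncated near the ends of an interval $[t_0,t_f]$. Pseudo-periodic solutions of D.E.L. are sought on $[t_0+2N\varepsilon,t_f-2N\varepsilon]$, where the truncation has no effect. By analyticity, a function (\ref{pp}) solves (\ref{EL}) on an interval of positive length if and only if it does so on $\mathbb{R}$. We therefore work on $\mathbb{R}$.

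The two settings differ only through one scalar function. Indeed $D_\pm e^{\lambda t}=\sigma(\pm\lambda)e^{\lambda t}$, where
\[
\sigma(\lambda)=\lambda\ \text{ for C.E.L.},\qquad
\sigma(\lambda)=\sigma_\varepsilon(\lambda):=\frac1\varepsilon\sum_k\gamma_ke^{k\lambda\varepsilon}\ \text{ for D.E.L.}
\]
For $\nu\in\mathbb{R}$, let $A_\nu=J_1+2(\nu-1)J_3$, $C_\nu=J_2+2(\nu-1)J_4$, and
\begin{align}
L_\nu&=-A_\nu D_-D_+-J_5(D_+-D_-)-C_\nu,\nonumber\\
M_\nu(\lambda)&=-A_\nu\,\sigma(-\lambda)\sigma(\lambda)-J_5\big(\sigma(\lambda)-\sigma(-\lambda)\big)-C_\nu.\label{M}
\end{align}
Then, for every $\mathbf{v}\in\mathbb{C}^d$,
\begin{equation}
L_\nu(e^{\lambda t}\mathbf{v})=e^{\lambda t}M_\nu(\lambda)\mathbf{v}.
\label{symbol}
\end{equation}
Let $Z_\nu$ be the set of zeros of $\det M_\nu$. When the setting matters we use the notation of \cite{RS}. For C.E.L., $M_\nu$ and $Z_\nu$ are written
\[
\mathcal{P}_\nu(\lambda)=A_\nu\lambda^2-2J_5\lambda-C_\nu\quad\text{and}\quad\mathcal{Q}_\nu .
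\]
For D.E.L. they are written $\tilde{\mathcal{P}}_\nu(\varepsilon,\lambda)$ and $\tilde{\mathcal{Q}}_\nu$. Expanding the product in (\ref{M}) gives the double sum which defines $\tilde{\mathcal{P}}_\nu$ in \cite[(22)]{RS}.

\begin{proposition}
Let $\mathbf{m}=\frac1n\sum_j\mathbf{x}_j$ and $\mathbf{f}=\sigma(0)J_6+J_7$. The equations (\ref{EL}) are equivalent to
\begin{equation}
L_n\mathbf{m}=\mathbf{f},\qquad L_0(\mathbf{x}_j-\mathbf{m})=0\quad(1\le j\le n).
\label{split}
\end{equation}
\end{proposition}

\begin{proof}
Since $A_n=A_0+2nJ_3$ and $C_n=C_0+2nJ_4$, the gradients are
\begin{align*}
\partial\mathcal{L}/\partial\mathbf{y}_j&=A_0D_+(\mathbf{x}_j-\mathbf{m})+A_nD_+\mathbf{m}-J_5\mathbf{x}_j+J_6,\\
\partial\mathcal{L}/\partial\mathbf{x}_j&=C_0(\mathbf{x}_j-\mathbf{m})+C_n\mathbf{m}+J_5D_+\mathbf{x}_j+J_7.
\end{align*}
So (\ref{EL}) reads $L_0(\mathbf{x}_j-\mathbf{m})+L_n\mathbf{m}=\mathbf{f}$. Averaging over $j$ gives the first equation of (\ref{split}), and subtracting it gives the others. The converse follows by addition.
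\end{proof}

\begin{remark}\rm
This is the usual passage to barycentric coordinates. In \cite[(21) and (28)]{RS} the same splitting appears in the final formulas for the solutions. By making it at the start we avoid the forced equations, and with them the assumption $Z_0\cap Z_n=\emptyset$.
\end{remark}

\section{Solutions of the equations of motion}

Suppose that $0\notin Z_n$, and put
\[
\mathbf{c}=M_n(0)^{-1}\mathbf{f},\qquad Z=Z_0\cup Z_n .
\]
Thus $L_n\mathbf{c}=\mathbf{f}$. We attach to each $\lambda\in Z$ a vector $\mathbf{V}_\lambda\in(\mathbb{C}^d)^n$ by choosing
\[
\mathbf{V}_\lambda=
\begin{cases}
(\mathbf{v},\ldots,\mathbf{v}),\quad 0\ne\mathbf{v}\in\ker M_n(\lambda),&\text{if }\lambda\in Z_n,\\
(\mathbf{v},-\mathbf{v},0,\ldots,0),\quad 0\ne\mathbf{v}\in\ker M_0(\lambda),&\text{otherwise}.
\end{cases}
\]
The following is all we need to know about the solutions. Its last part is a standard fact on quadratic eigenvalue problems \cite{TM}, whose proof we include.

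\begin{proposition}\label{phases}
Suppose that $0\notin Z_n$.
\begin{enumerate}
\item For all $\lambda,\mu\in Z$, the following function is a solution:
\begin{equation}
(\mathbf{c},\ldots,\mathbf{c})+e^{\lambda t}\mathbf{V}_\lambda+e^{\mu t}\mathbf{V}_\mu .
\label{test}
\end{equation}
\item The phases of any pseudo-periodic solution lie in $Z$.
\item If $|\mathcal{Q}_0|=|\mathcal{Q}_n|=2d$, every solution of C.E.L. is pseudo-periodic.
\end{enumerate}
\end{proposition}

\begin{proof}
1. By (\ref{symbol}), the function (\ref{test}) satisfies (\ref{split}).

2. A phase $\lambda$ of $\mathbf{X}$ is a phase of $\mathbf{m}$ or of some $\mathbf{x}_j-\mathbf{m}$. By (\ref{symbol}) and (\ref{split}), its nonzero coefficient there lies in $\ker M_n(\lambda)$ or in $\ker M_0(\lambda)$.

3. Let $\nu\in\{0,n\}$. The polynomial $\det\mathcal{P}_\nu(\lambda)=\lambda^{2d}\det A_\nu+\cdots$ has exactly $2d$ roots, so $A_\nu$ is invertible. The solutions of $L_\nu\mathbf{z}=0$, on any interval, therefore form a space of dimension $2d$. Each root supplies a nonzero solution $e^{\lambda t}\mathbf{v}$, and these $2d$ independent functions are a basis. Apply this to $\mathbf{m}-\mathbf{c}$ and to each $\mathbf{x}_j-\mathbf{m}$.
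\end{proof}

\section{Convergence of the eigenvalue problem}

We say that sets $F_\varepsilon\subset\mathbb{C}$ tend to $F$ in the Hausdorff sense if, for every $r>0$ and all small enough $\varepsilon$, each point of either set lies within $r$ of a point of the other. The next statement is \cite[Theorem 4.2]{RS}, without its genericity assumptions and without the condition $\gamma_{-N}\gamma_N\neq0$. We keep $\lambda$ as the variable, instead of passing to polynomials in $e^{\lambda\varepsilon}$. The second half of the proof is the textbook minimum modulus argument for Hurwitz's theorem \cite{Hur}, written out in full.

\begin{theorem}\label{conv}
Assume that $\Box_\varepsilon1=0$ and $\Box_\varepsilon t=1$, and let $\nu\in\mathbb{R}$. As $\varepsilon\to0$, $\tilde{\mathcal{P}}_\nu(\varepsilon,\cdot)$ tends to $\mathcal{P}_\nu$ locally uniformly on $\mathbb{C}$. For every compact neighbourhood $K$ of $\mathcal{Q}_\nu$, the set $\tilde{\mathcal{Q}}_\nu\cap K$ tends to $\mathcal{Q}_\nu$ in the Hausdorff sense.
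\end{theorem}

\begin{proof}
The assumptions say that $\sum\gamma_k=0$ and $\sum k\gamma_k=1$. Hence, uniformly for bounded $\lambda$,
\[
\sigma_\varepsilon(\lambda)-\lambda=\frac1\varepsilon\sum_k\gamma_k\big(e^{k\lambda\varepsilon}-1-k\lambda\varepsilon\big)=O(\varepsilon).
\]
By (\ref{M}), this proves the first assertion. In particular the entire functions $p_\varepsilon=\det\tilde{\mathcal{P}}_\nu(\varepsilon,\cdot)$ tend to the polynomial $p=\det\mathcal{P}_\nu$ uniformly on $K$.

The zero set $\mathcal{Q}_\nu$ of $p$ is bounded, hence finite. Take $r>0$ so small that the closed disks of radius $r$ centered at its points are disjoint and lie in $K$. Removing the open disks from $K$ leaves a compact set $K'$, which contains their boundary circles and on which $|p|\geq2\eta$ for some $\eta>0$. As soon as $|p_\varepsilon-p|<\eta$ on $K$, we have
\[
|p_\varepsilon|>\eta\ \text{ on }K',\qquad |p_\varepsilon|<\eta\ \text{ on }\mathcal{Q}_\nu .
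\]
So every zero of $p_\varepsilon$ in $K$ lies in one of the disks. Conversely, every disk contains a zero. Otherwise $1/p_\varepsilon$ would be holomorphic near that disk, with modulus greater than $1/\eta$ at the center and less than $1/\eta$ on the circle, contrary to the mean value property.
\end{proof}

\begin{remark}\label{rate}\rm
The proof also gives a rate. Let $a$ and $b$ be the odd and even parts of $\sigma_\varepsilon$. Then
\begin{equation}
\tilde{\mathcal{P}}_\nu=A_\nu(a^2-b^2)-2J_5a-C_\nu .
\label{ab}
\end{equation}
Since $a=\lambda+O(\varepsilon^2)$ and $b=O(\varepsilon)$, we get $p_\varepsilon-p=O(\varepsilon^2)$ on $K$. If $p$ has roots and $q$ is their largest multiplicity, then for small $r$ we may take $\eta$ to be a constant times $r^q$. The Hausdorff distance is therefore $O(\varepsilon^{2/q})$.
\end{remark}

\section{Periodic solutions and choreographies}

A \emph{choreography} is a solution of the form $\mathbf{x}_j(t)=\mathbf{u}(t+jT/n)$, where $T>0$ and $\mathbf{u}$ is $T$-periodic and of class $\mathcal{C}^2$. We call a set $S\subset\mathbb{C}\setminus\{0\}$ \emph{commensurable} if
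\[
S\subset i\mathbb{R}\quad\text{and}\quad\lambda/\mu\in\mathbb{Q}\ \text{ for all }\lambda,\mu\in S .
\]

The sets $\tilde{\mathcal{Q}}_\nu$ are invariant under translation by $2\pi i/\varepsilon$, so the count $|\tilde{\mathcal{Q}}_\nu|=4Nd$ assumed in \cite{RS} has to be taken modulo this period. One may then either admit all phases or keep one representative of each class. The set $\Lambda$ below covers both readings: take $\Lambda=\mathbb{C}$ for the first and a set of representatives for the second.

\begin{theorem}\label{main}
\begin{enumerate}
\item Suppose that $0\notin\mathcal{Q}_0\cup\mathcal{Q}_n$ and $|\mathcal{Q}_0|=|\mathcal{Q}_n|=2d$. Every solution of C.E.L. is periodic if and only if $\mathcal{Q}_0\cup\mathcal{Q}_n$ is commensurable. The same holds for real solutions.
\item Suppose that $0\notin\tilde{\mathcal{Q}}_0\cup\tilde{\mathcal{Q}}_n$, and let $\Lambda\subset\mathbb{C}$. Every pseudo-periodic solution of D.E.L. with phases in $\Lambda$ is periodic if and only if $(\tilde{\mathcal{Q}}_0\cup\tilde{\mathcal{Q}}_n)\cap\Lambda$ is commensurable.
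\item For C.E.L. or for D.E.L., suppose that $0\notin Z_n$ and that $Z_0$ contains a point $i\omega$ with $\omega\in\mathbb{R}\setminus\{0\}$. Then there is a nonconstant choreography of period $2\pi/|\omega|$. It may be taken real if $\mathbf{f}$ and the coefficients of $L_0$ and $L_n$ are real, as is always the case for C.E.L.
\end{enumerate}
\end{theorem}

\begin{proof}
1 and 2. In part 1 put $\Lambda=\mathbb{C}$; all solutions are then pseudo-periodic by Proposition \ref{phases}(3). As in \cite{RS}, we start from the periodicity criterion for a sum (\ref{pp}). We have
\[
\mathbf{u}(t+T)-\mathbf{u}(t)=\sum_\lambda(e^{\lambda T}-1)e^{\lambda t}\mathbf{u}_\lambda ,
\]
so $T$ is a period exactly when all phases lie in $(2\pi i/T)\mathbb{Z}$. Clearing denominators, we see that $\mathbf{u}$ is periodic exactly when its finite set of phases is commensurable.

If $Z\cap\Lambda$ is commensurable, the solutions in question are therefore periodic by Proposition \ref{phases}(2). Conversely, if they are periodic, the solution (\ref{test}) shows that $\{\lambda,\mu\}$ is commensurable for all $\lambda,\mu\in Z\cap\Lambda$, as required.

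For C.E.L., real solutions suffice in this converse. Since $Z$ is stable under conjugation, we need only test $\lambda,\mu$ in the closed upper half-plane. Choose $\mathbf{V}_\lambda$ real whenever $\lambda$ is real. The real part of (\ref{test}) is then a solution which still has $\lambda$ and $\mu$ among its phases.

3. Take $0\neq\mathbf{v}\in\ker M_0(i\omega)$, $T=2\pi/|\omega|$ and $\mathbf{u}(t)=\mathbf{c}+e^{i\omega t}\mathbf{v}$. Then
\[
\mathbf{x}_j(t)=\mathbf{u}(t+jT/n)=\mathbf{c}+\zeta^je^{i\omega t}\mathbf{v},\qquad\zeta=e^{\pm2\pi i/n}.
\]
Since $\sum_{j=1}^n\zeta^j=0$, we have $\mathbf{m}=\mathbf{c}$, and (\ref{split}) holds by (\ref{symbol}). If the equations are real, $\operatorname{Re}\mathbf{u}$ also gives a choreography. It has the phase $i\omega$, so it is not constant.
\end{proof}

\begin{remark}\rm
The hypotheses of \cite[Theorem 5.1]{RS} imply ours. Parts 1 and 2 are stated there with the further assumption $Z_0\cap Z_n=\emptyset$, and part 2 also with $|\tilde{\mathcal{Q}}_0|=|\tilde{\mathcal{Q}}_n|=4Nd$. Part 3 is stated there for $\mathcal{Q}_0$ and $\tilde{\mathcal{Q}}_0$ both commensurable, with $2d$ and $4Nd$ elements, whereas one nonzero imaginary root is enough. The assumption $n\geq2$ is implicit in \cite{RS}: for a single particle, $J_3$ and $J_4$ affect $Z_0$ but not the motion.
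\end{remark}

\begin{remark}\rm
Choreographies with several harmonics come from the same computation. Let $0\notin Z_n$, $\omega=2\pi/T$, and let $\mathbf{u}=\sum_ke^{ik\omega t}\mathbf{u}_k$ be a finite sum. The center of mass of the $\mathbf{u}(t+jT/n)$ consists of the terms with $n\mid k$. By (\ref{split}), $\mathbf{u}$ gives a choreography if and only if $\mathbf{u}_0=\mathbf{c}$ and, for $k\neq0$,
\[
M_n(ik\omega)\mathbf{u}_k=0\ \text{ when }n\mid k,\qquad M_0(ik\omega)\mathbf{u}_k=0\ \text{ when }n\nmid k .
\]
The proof in \cite{RS} takes the center of mass to be constant, which overlooks the first case. This selection of harmonics is well known. See \cite[Lemma 2.6]{MS}, where it is credited to Sim\'o, and, for planar harmonic systems, \cite[Section 3.1]{FFPZ} and \cite[Corollary 2.3]{EF}. The one-harmonic solution used above is the linear analogue of Lagrange's rotating polygon.
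\end{remark}

\section{Examples}

Consider first the operators used in the experiments of \cite{RS}, for which $N=1$ and $(\gamma_{-1},\gamma_0,\gamma_1)=(-\frac12+i\kappa,-2i\kappa,\frac12+i\kappa)$ with $\kappa\in\mathbb{R}$. In (\ref{ab}) we have
\[
a=\frac{\sinh\lambda\varepsilon}{\varepsilon},\qquad b=\frac{2i\kappa(\cosh\lambda\varepsilon-1)}{\varepsilon}.
\]
Since $b$ occurs only through $b^2$, the operators $L_\nu$ have real coefficients. Moreover $\mathbf{f}=J_7$, so Theorem \ref{main} gives real choreographies for every $\kappa$. If $\kappa=0$, $d=1$ and $\mathcal{P}_0(\lambda)=\lambda^2+1$, the discrete roots near $\pm i$ are
\[
\pm\frac{i}{\varepsilon}\arcsin\varepsilon=\pm i\Big(1+\frac{\varepsilon^2}{6}+\cdots\Big).
\]
Thus the rate given in Remark \ref{rate} for simple roots cannot be improved.

For arbitrary complex $\gamma_k$, the discrete choreographies in \cite[Theorem 5.1]{RS} must be allowed values in $\mathbb{C}^d$. The proof given there allows this, although the definition preceding it is worded for $\mathbb{R}^d$. To see the necessity, take $d=N=\varepsilon=1$, $(\gamma_{-1},\gamma_0,\gamma_1)=(-1,i,1)$, $J_1=J_6=1$, $J_2=-1$, and the other $J_k$ zero. For all $\nu$,
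\[
\mathcal{P}_\nu(\lambda)=\lambda^2+1,\qquad\tilde{\mathcal{P}}_\nu(1,\lambda)=2\cosh2\lambda .
\]
The discrete roots are the odd multiples of $i\pi/4$, which form four classes modulo $2\pi i$. All the hypotheses of \cite[Theorem 5.1(3)]{RS} hold. Yet D.E.L. reads $x_j(t+2)+x_j(t-2)=i$ and has no real solution.

In general, when $0\notin Z_n$, averaging $L_n\mathbf{m}=\mathbf{f}$ over a period shows that every choreography has mean $\mathbf{c}$. The constant $\mathbf{u}=\mathbf{c}$ is itself a choreography under the definition of \cite{RS}. So a real choreography in that sense exists exactly when $\mathbf{c}$ is real.

\end{document}
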